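# Sharp Limits on Dominating the Consistent Reconstruction Under Subspace Mismatch

Claude

*Autonomous unpublished manuscript*

**Abstract**—The consistent reconstruction from noisy generalized samples is known to be mean-squared error (MSE) inadmissible on every ball of the reconstruction space. We determine how much improvement remains possible when the signal may leave that space while the reconstruction may not. The sampling and reconstruction spaces are real, have the same finite dimension, and satisfy the direct-sum condition. The signal ranges over a ball of radius $L$ in the ambient Hilbert space, or over a flattened version of this ball. When the two spaces share no nonzero vector, we characterize admissibility among linear methods by one closed-form inequality. In particular, beyond an explicit radius no linear method dominates the consistent one. Under the same condition, and for Gaussian noise, we find the largest MSE reduction that a dominating nonlinear method can achieve at each signal. For a fixed system this limit is sharp up to a factor polynomial in $L$, and one explicit reconstruction attains it, within that factor, at all signals simultaneously. The best uniform reduction is $\exp(-\tau L^2/2+O(\log L))$, where $\tau$ is the first root of a matrix cotangent equation. If the spaces share a nonzero vector, it is of order $L^{-2}$ instead.

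**Index Terms**—Admissibility, aliasing, consistent reconstruction, generalized sampling, lower bounds.

## I. INTRODUCTION

A generalized sampling system measures a signal against vectors spanning a sampling space $\mathcal S$, and returns an approximation in a reconstruction space $\mathcal W$. The standard choice is the consistent reconstruction [2], the element of $\mathcal W$ that reproduces the measurements.

Eldar [1] studied this system in the presence of noise, building on [3], and characterized the linear reconstructions that are admissible for signals in $\mathcal W$. A central conclusion of [1] is that the consistent method is inadmissible on every ball of $\mathcal W$. If the radius is $L$, then a scalar shrinkage lowers the mean-squared error (MSE) throughout the ball by at least a constant times $L^{-2}$ for large $L$. Linear minimax estimators dominate least squares on more general bounded sets as well [4]. In Gaussian noise, nonlinear methods change the constant in the uniform improvement but not its order, as follows from the second-order minimax theory of Bickel [5] and Levit [6].

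The analysis of [1] explicitly sets aside signals outside $\mathcal W$. Yet these are the signals for which the difference between $\mathcal S$ and $\mathcal W$ produces aliasing. Earlier treatments of such signals address noise-free error and regret [7], particular designs for noisy shift-invariant systems [8], and the stability and quasi-optimality of methods that are exact on $\mathcal W$ [9], [10]. Here we ask how far the domination results of [1] extend to these signals, allowing any processing of the samples whose output lies in $\mathcal W$.

The answer depends on whether $\mathcal W\cap\mathcal S=\{0\}$, which is the generic situation when the ambient dimension is at least twice that of $\mathcal W$. Under this condition we prove two results.

1. Every linear reconstruction becomes linearly admissible once $L$ reaches a threshold, which we compute exactly (Theorem 1). For the consistent method and large $L$, allowing a component of norm of order $1/L$ outside $\mathcal W$ already eliminates all linear improvement.
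2. In Gaussian noise, the MSE reduction of any dominating method, linear or not, is bounded at each signal by an explicit exponential envelope. One reconstruction attains the entire envelope (Theorem 2). Both statements hold up to factors polynomial in $L$, with the system held fixed.

When $\mathcal W\cap\mathcal S\neq\{0\}$, an improvement of order $L^{-2}$ survives (Proposition 1).

Several of our tools are classical. The link between linear admissibility and linear Bayes optimality is due to Hoffmann [11] and LaMotte [12], among others. Linear estimation of functions that are not identifiable was treated, without a norm bound, in [13]. That a lack of identifiability can make many rules admissible has also been observed in treatment choice [14], and protection against model bias is the subject of [15]. We use Stein's identity [16], and we integrate risk inequalities against a weight in the manner of Brown [17] and Bickel [5]. Our weight is an analogue of Agmon's distance for tunneling problems [18]. The contributions of this paper are the closed-form threshold, the envelope, and the reconstruction attaining it. To our knowledge, these have not appeared before.

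Section II describes the model. Linear and nonlinear reconstructions are treated in Sections III and IV, respectively, and Section V evaluates the results for orthonormal sampling. The longer proofs are collected in the appendices.

## II. SAMPLING FRAMEWORK

All spaces are real. We write $\|x\|$ for the norm in the Hilbert space $\mathcal H$, $|v|$ for the Euclidean norm in $\mathbb R^m$, and $P_{\mathcal W}$ for the orthogonal projection onto $\mathcal W$. The spectral norm of a matrix $X$ is $\|X\|$, and the sum of its singular values is $\|X\|_*$. Functions of a symmetric matrix act on its eigenvalues, and $a_+=\max(a,0)$.

### A. Noisy Sampling With Mismatch

Let $S,W:\mathbb R^m\to\mathcal H$ be the set transformations of bases for $\mathcal S$ and $\mathcal W$. As in [1], the direct-sum condition $\mathcal W\cap\mathcal S^\perp=\{0\}$ is always in force. We observe
$$y=S^*x+n,$$
where $n$ has mean zero and covariance $C\succ0$. The signal belongs to
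$$\mathcal U=\{x\in\mathcal H:\ \|P_{\mathcal W}x\|^2+\gamma^{-2}\|P_{\mathcal W^\perp}x\|^2\le L^2\},\tag{1}$$
with $\gamma,L>0$. For $\gamma=1$ this is the ball of $\mathcal H$. As $\gamma\to0$ it shrinks to the ball of $\mathcal W$ studied in [1].

A *reconstruction* $\hat x$ is a measurable function of $y$ with values in $\mathcal W$. It is *linear* if $\hat x=WGy$ for a matrix $G$. The consistent reconstruction $\hat x_{\rm CON}$ corresponds to $G=(S^*W)^{-1}$.

One reconstruction *dominates* another if its MSE is nowhere larger on $\mathcal U$ and somewhere smaller. The domination is *strict* if the MSE is smaller everywhere. A linear reconstruction is *linearly admissible* if no linear reconstruction dominates it.

We measure improvement by the *gain* and by the *best uniform gain*,
$$g(\hat x,x)=E\|\hat x_{\rm CON}-x\|^2-E\|\hat x-x\|^2,\qquad 
\Gamma(L)=\sup_{\hat x}\inf_{x\in\mathcal U}g(\hat x,x).$$

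### B. Reduction to a Finite-Dimensional Model

Let $U:\mathbb R^m\to\mathcal H$ be an isometry onto $\mathcal W$. The matrix $H=S^*U$ is invertible by the direct-sum condition. Set
$$z=H^{-1}y,\qquad v=H^{-1}S^*x,\qquad w=U^*x,\qquad \Sigma=H^{-1}CH^{-T}.$$
Then $\hat x_{\rm CON}=Uz$ and $z=v+\xi$, where $\xi$ has mean zero and covariance $\Sigma$. The vector $Uv$ is the noise-free consistent reconstruction of $x$, while $Uw=P_{\mathcal W}x$. Every reconstruction has the form $U\delta(z)$, and
$$E\|U\delta(z)-x\|^2=E|\delta(v+\xi)-w|^2+\|P_{\mathcal W^\perp}x\|^2.$$
The last term cancels when two methods are compared, so only the pair $(v,w)$ matters.

Define the symmetric matrix $\Theta$, with eigenvalues in $[0,\pi/2)$, by
$$\cos^2\Theta=U^*P_{\mathcal S}U=H^T(S^*S)^{-1}H.$$
Its eigenvalues are the principal angles between $\mathcal W$ and $\mathcal S$, and $\mathcal W\cap\mathcal S=U\ker\Theta$. The aliasing error is $v-w=Ax$, where $A=H^{-1}S^*P_{\mathcal W^\perp}$. This operator satisfies
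$$AA^*=H^{-1}S^*SH^{-T}-I=\tan^2\Theta.\tag{2}$$

Suppose that $\mathcal W\cap\mathcal S=\{0\}$, and put $K=\gamma^{-1}\cot\Theta\succ0$. By (2), the smallest norm of a vector $r\in\mathcal W^\perp$ with $Ar=a$ is $|(\cot\Theta)a|$. Hence, as $x$ ranges over $\mathcal U$, the pair $(v,w)$ ranges exactly over
$$\mathcal E=\{(v,w):q(v,w)\le L^2\},\qquad q(v,w)=|w|^2+|K(v-w)|^2.\tag{3}$$
The form $q$ is positive definite, so $\mathcal E$ is compact and $\sqrt q$ is a norm.

## III. LINEAR RECONSTRUCTION

### A. A Necessary and Sufficient Condition for Admissibility

On a ball of $\mathcal W$, linear admissibility requires a symmetry condition, an eigenvalue condition, and a trace condition [1, Theorem 4]. On the set (1), the first two disappear.

**Theorem 1:** Assume that $\mathcal W\cap\mathcal S=\{0\}$. Given any $m\times m$ matrix $G$, let
$$B=U^*WGH,\qquad N=I+K^2,\qquad M=B^TB+(I-B)^TK^2(I-B).$$
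Then $WGy$ is linearly admissible on $\mathcal U$ if and only if
$$L^2\ge\Lambda(G):=2\operatorname{Tr}\big((NB-K^2)\Sigma B^T\big)+2\big\|N^{1/2}B\Sigma M^{1/2}\big\|_*.\tag{4}$$
If (4) fails, a linear reconstruction strictly dominates $WGy$.

*Proof:* We have $WGy=UBz$, and the map $G\mapsto B$ is a bijection. Write $e=Bv-w$. Replacing $B$ by $B+X$ changes the MSE by
$$2\operatorname{Tr}\big(X^T(ev^T+B\Sigma)\big)+|Xv|^2+\operatorname{Tr}(X\Sigma X^T).\tag{5}$$
Let $\mathcal C$ be the convex hull of $\{ev^T+B\Sigma:(v,w)\in\mathcal E\}$. It is compact.

If $0\in\mathcal C$, some finite average of (5) has no linear term. That average is positive for every $X\ne0$, so $B$ is linearly admissible. If $0\notin\mathcal C$, separation gives an $X$ for which the linear term is bounded above on $\mathcal E$ by a negative constant. Then $B+tX$ strictly dominates $B$ for small $t>0$.

It remains to show that $0\in\mathcal C$ is equivalent to (4). Substituting $w=Bv-e$ into (3) gives
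$$q=v^TMv+e^TNe-2e^T(NB-K^2)v.\tag{6}$$
Suppose that a distribution on $\mathcal E$ satisfies $E\{ev^T\}=-B\Sigma$. The last term of (6) then has mean $2\operatorname{Tr}((NB-K^2)\Sigma B^T)$. Moreover,
$$E\{v^TMv+e^TNe\}\ge2E\{|N^{1/2}e|\,|M^{1/2}v|\}\ge2\|N^{1/2}B\Sigma M^{1/2}\|_*.$$
Thus $L^2\ge Eq\ge\Lambda(G)$.

Conversely, assume (4), and take a singular value decomposition
$$N^{1/2}B\Sigma M^{1/2}=\sum_i\lambda_ia_ib_i^T,\qquad \lambda_i>0.$$
Since $M\succ0$, we may define
$$v_i=\sqrt{\lambda_i}\,M^{-1/2}b_i,\qquad e_i=-\sqrt{\lambda_i}\,N^{-1/2}a_i,\qquad w_i=Bv_i-e_i.$$
Then $\sum_ie_iv_i^T=-B\Sigma$. By (6), the positive numbers $q_i=q(v_i,w_i)$ sum to $\Lambda(G)$. Place mass $q_i/L^2$ at $Lq_i^{-1/2}(v_i,w_i)\in\mathcal E$, and the remaining mass at the origin. This distribution has $E\{ev^T\}=-B\Sigma$, so $0\in\mathcal C$. ∎

### B. The Consistent Reconstruction

Taking $B=M=I$ gives the following.

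**Corollary 1:** If $\mathcal W\cap\mathcal S=\{0\}$, then $\hat x_{\rm CON}$ is linearly admissible on $\mathcal U$ if and only if
$$L^2\ge2\operatorname{Tr}\Sigma+2\big\|(I+\gamma^{-2}\cot^2\Theta)^{1/2}\Sigma\big\|_*.\tag{7}$$
On the ball of $\mathcal H$, the threshold is $2\operatorname{Tr}\Sigma+2\|(\csc\Theta)\Sigma\|_*$.

To see how little mismatch is needed, let $\nu=\|(\cot\Theta)\Sigma\|_*$. The matrix $N^{1/2}\Sigma$ has the same singular values as the matrix obtained by stacking $\Sigma$ on $K\Sigma$. The threshold in (7) therefore lies between $2\nu/\gamma$ and $4\operatorname{Tr}\Sigma+2\nu/\gamma$.

The largest component outside $\mathcal W$ permitted by (1) has norm $\gamma L$. As $L\to\infty$, the value of this norm at which linear domination ends is
$$\gamma L=(2\nu+o(1))/L.$$
Thus the tolerance to mismatch tends to zero even though the noise level is fixed.

## IV. NONLINEAR RECONSTRUCTION

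In this section the noise is Gaussian. Some nonlinear improvement is always available, since $z$ can be projected onto the ball of radius $L$, which contains $w$. We determine how large the improvement can be.

Write a reconstruction as $\delta(z)=z+\psi(z)$, and set
$$\mu(v)=E\psi(v+\xi),\qquad s(v)=E|\psi(v+\xi)|^2.$$
If $s(v_0)<\infty$, then
$$\mu(v_0+u)=E\Big\{\psi(v_0+\xi)\exp\big(u^T\Sigma^{-1}\xi-\tfrac12u^T\Sigma^{-1}u\big)\Big\}.\tag{8}$$
By the Cauchy–Schwarz inequality, this is an entire function of $u\in\mathbb C^m$. Differentiating (8) gives $E\{\xi^T\psi(v+\xi)\}=\operatorname{div}(\Sigma\mu)(v)$. Wherever the MSE is finite, the gain is therefore
$$g=-s(v)-2(v-w)^T\mu(v)-2\operatorname{div}(\Sigma\mu)(v).\tag{9}$$

### A. The Envelope of Achievable Gains

Assume that $\mathcal W\cap\mathcal S=\{0\}$, and define
$$\Omega=(\Sigma K^2\Sigma)^{1/2},\qquad F(t)=\Omega\cot(t\Omega),\qquad 0<t\le\frac{\pi}{2\|\Omega\|}.$$
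We have $F'=-\Omega^2-F^2\prec0$. All eigenvalues of $F(t)$ tend to infinity as $t\to0$, and $F$ is singular at the right endpoint. Hence there is a unique $\tau\in(0,\pi/(2\|\Omega\|))$ such that
$$\lambda_{\min}\big(\Omega\cot(\tau\Omega)-\Sigma\big)=0.\tag{10}$$
Let $Q(t)=(F(t)-\Sigma)^{-1}$ for $0<t<\tau$, and let $Q(0)=0$. The exponent of the envelope is
$$d_L(v)=\frac12\sup_{0\le t<\tau}\big\{tL^2-v^TQ(t)v\big\}.\tag{11}$$
For $0<T<\tau$, we denote by $d_{L,T}$ the same expression with the supremum restricted to $[0,T]$.

From now on, $\lesssim$ and $\gtrsim$ hide positive constants that depend only on $\Sigma$ and $K$. The next lemma is proved in Appendix A.

**Lemma 1:** Let $R>0$ and $0<T<\tau$.

1. The functions $d_{R,T}$ and $d_R$ are nonnegative, vanish for $|v|\ge R$, and are Lipschitz with constant $R\|\Omega^{-1}\|$.
2. For almost every $|v|<R$, we have $q\big(v,v-\Sigma\nabla d_{R,T}(v)\big)\le R^2$.
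3. We have $(R-|v|)_+^2\lesssim d_R(v)\le d_R(0)=\tau R^2/2$ and $|d_R-d_L|\le\tau|R^2-L^2|/2$.

We can now state the main result. It does not require $\Sigma$ and $\Theta$ to commute.

**Theorem 2:** Assume that $\mathcal W\cap\mathcal S=\{0\}$ and that the noise is Gaussian. There is a constant $\kappa$, depending only on $\Sigma$ and $K$, such that the following hold for all $L\ge2$, with $v=H^{-1}S^*x$.

1. If the MSE of a reconstruction $\hat x$ nowhere exceeds that of $\hat x_{\rm CON}$ on $\mathcal U$, then
$$g(\hat x,x)\le L^{\kappa}e^{-d_L(v)}\qquad\text{for all }x\in\mathcal U.$$
2. The reconstruction $\hat x_\star$ defined in (16) below satisfies
$$g(\hat x_\star,x)\ge L^{-\kappa}e^{-d_L(v)}\qquad\text{for all }x\in\mathcal U.$$

In particular,
$$L^{-\kappa}e^{-\tau L^2/2}\le\Gamma(L)\le L^{\kappa}e^{-\tau L^2/2}.\tag{12}$$

*Proof:* Parts 1 and 2 are established in Appendices B and C, respectively. They imply (12), because $d_L$ attains its maximum $\tau L^2/2$ at the signal $x=0$. ∎

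Part 1 also excludes methods that give up uniform gain in exchange for a large gain at selected interior signals. Fix $\theta<1$. By Lemma 1, every dominating method has gain exponentially small in $L^2$ at all $x\in\mathcal W$ with $\|x\|\le\theta L$.

Projecting $z$ onto the ball does not attain the envelope. Its gain at $x=0$ is
$$E(|\xi|^2-L^2)_+=\exp\Big(-\frac{L^2}{2\|\Sigma\|}+O(\log L)\Big),$$
whereas $\Sigma\preceq F(\tau)\prec I/\tau$ shows that $\tau<1/\|\Sigma\|$.

### B. A Reconstruction Attaining the Envelope

The identity (9) contains the aliasing error $v-w$, on which the distribution of the samples does not depend once $v$ is given. The next lemma uses the constraint (3) to eliminate this term.

**Lemma 2:** Let $\rho:\mathbb R^m\to(0,1]$ be continuously differentiable, with $p=\nabla\log\rho$ bounded and Lipschitz. Define
$$h(z)=z+K^2\Sigma p(z),\qquad D(z)=|z|^2+|\Omega p|^2+2\operatorname{div}(\Omega^2p)-L^2.$$
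For $\eta>0$, the reconstruction $\delta(z)=z-\eta\rho(z)h(z)$ satisfies, throughout $\mathcal U$,
$$g\ge\eta\,E\big\{\rho(z)\big(D(z)-\eta|h(z)|^2\big)\big\}.\tag{13}$$

*Proof:* Put $\varepsilon=z-w$, so that $v-w=\varepsilon-\xi$. Since $|K\Sigma p|=|\Omega p|$, completing squares gives
$$|w|^2\ge|z|^2-2\varepsilon^Tz,\qquad |K(v-w)|^2\ge-2(\varepsilon-\xi)^TK^2\Sigma p-|\Omega p|^2.$$
Adding these inequalities and using $q(v,w)\le L^2$, we obtain
$$2\varepsilon^Th\ge|z|^2-L^2-|\Omega p|^2+2\xi^TK^2\Sigma p.$$
The field $\rho K^2\Sigma p$ is bounded and Lipschitz, so Gaussian integration by parts yields
$$E\{\rho\,\xi^TK^2\Sigma p\}=E\operatorname{div}(\rho\,\Omega^2p)=E\big\{\rho\big(|\Omega p|^2+\operatorname{div}(\Omega^2p)\big)\big\}.$$
Thus $2E\{\rho\,\varepsilon^Th\}\ge E\{\rho D\}$. The gain equals $E\{2\eta\rho\,\varepsilon^Th-\eta^2\rho^2|h|^2\}$, and $\rho^2\le\rho$. ∎

We need weights $\rho$ that make $D$ positive and are as large as possible. These can be built one coordinate at a time.

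For $\omega>0$ and $k>0$, let $\chi$ solve
$$4\omega^2\chi''(u)=(k-u^2)\chi(u),\qquad \chi(0)=1,\quad\chi'(0)=0.\tag{14}$$
Let $u_*$ be the first positive zero of $\chi'$, and set
$$r_{\omega,k}(u)=\frac{\chi(\min\{|u|,u_*\})^2}{\chi(u_*)^2},\qquad r_{\omega,0}\equiv1.$$
The size of these functions is governed by
$$\alpha(k,u)=\int_{|u|}^\infty\sqrt{(k-t^2)_+}\,dt.$$
The integrand is nondecreasing in $k$, and $\alpha(k,0)=\pi k/4$. Consequently,
$$0\le\alpha(k',u)-\alpha(k,u)\le\pi/4\qquad\text{for }k\le k'\le k+1.\tag{15}$$

**Lemma 3:** The function $r=r_{\omega,k}$ is well defined, continuously differentiable, and takes values in $(0,1]$. The function $b=\omega r'/r$ is Lipschitz and satisfies $|b|\le\sqrt k$. Furthermore,
$$b^2+2\omega b'\ge k-\min\big\{u^2,(\sqrt k+\sqrt{2\omega})^2\big\}\quad\text{a.e.},$$
$$r(u)\ge c_\omega(1+k)^{-2}e^{-\alpha(k,u)/\omega},$$
where $c_\omega>0$ depends only on $\omega$.

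The proof is given in Appendix C.

Choose the isometry $U$ so that $\Omega=\operatorname{diag}(\omega_1,\dots,\omega_m)$. This is possible because a change of orthonormal basis conjugates $\Sigma$, $K$ and $\Omega$ by the same orthogonal matrix. Let
$$\mathcal K=\Big\{k\in\mathbb Z_{\ge0}^m:\ L^2+1\le\sum_ik_i\le L^2+1+m\Big\},$$
$$\rho_k(z)=\prod_{i=1}^mr_{\omega_i,k_i}(z_i),\qquad\bar\rho=\frac1{|\mathcal K|}\sum_{k\in\mathcal K}\rho_k.$$
Our reconstruction is
$$\hat x_\star=U\Big(z-\eta\big(\bar\rho(z)\,z+K^2\Sigma\nabla\bar\rho(z)\big)\Big),\qquad\eta=\frac{c}{L^2}.\tag{16}$$
The constant $c>0$ depends only on $\Sigma$ and $K$, and is specified in Appendix C. The first correction term is a data-dependent shrinkage. The second protects against aliasing.

### C. Spaces With a Common Vector

The hypothesis $\mathcal W\cap\mathcal S=\{0\}$ cannot be dropped. A common direction is free of aliasing, so the shrinkage of [1] can be applied along it. The upper bound below is the argument of [5], included for completeness.

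**Proposition 1:** Suppose that $Ua\in\mathcal W\cap\mathcal S$ for a unit vector $a$, and let $\beta=a^T\Sigma a$. For Gaussian noise and all $\gamma,L>0$,
$$\frac{\beta^2}{L^2+\beta}\le\Gamma(L)\le\frac{\pi^2(\operatorname{Tr}\Sigma)^2}{L^2}.$$
The lower bound is achieved by a linear reconstruction.

*Proof:* By (2), $A^*a=0$, so $a^Tv=a^Tw$. With $t=\beta/(L^2+\beta)$, the gain of $(I-taa^T)z$ is
$$2t\beta-t^2\big(\beta+(a^Tw)^2\big)\ge\frac{\beta^2}{L^2+\beta}.$$

For the upper bound, suppose that $g\ge g_0\ge0$ on $\mathcal U$. Taking $x\in\mathcal W$ in (9) and using $s\ge|\mu|^2$ gives $g_0\le-|\mu|^2-2\operatorname{div}(\Sigma\mu)$ for $|v|\le L$. For a Lipschitz function $f$ supported in this ball, integration by parts yields
$$g_0\int f^2\le\int\big(4f\mu^T\Sigma\nabla f-f^2|\mu|^2\big)\le4\int|\Sigma\nabla f|^2.$$
Work in an eigenbasis of $\Sigma$, with eigenvalues $\sigma_i$, and put $\ell_i^2=L^2\sigma_i/\operatorname{Tr}\Sigma$. Take $f=\prod_i\cos(\pi v_i/(2\ell_i))$ on the box $|v_i|\le\ell_i$, and $f=0$ elsewhere. Then $g_0\le\pi^2\sum_i\sigma_i^2/\ell_i^2=\pi^2(\operatorname{Tr}\Sigma)^2/L^2$. ∎

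The example in [1, Section IV-D] falls under this proposition, since both of its spaces contain the constant signal.

## V. ORTHONORMAL SAMPLING IN WHITE NOISE

Suppose that $S^*S=I$, $C=\sigma^2I$, and $\gamma=1$, and that all principal angles $\theta_i$ are positive. Then $\Sigma=\sigma^2\sec^2\Theta$, and (7) becomes
$$L^2\ge2\sigma^2\sum_{i=1}^m\frac1{\sin\theta_i\,(1-\sin\theta_i)}.\tag{17}$$
The eigenvalues of $\Omega$ are $\omega_i=\sigma^2/(\sin\theta_i\cos\theta_i)$. The $i$th eigenvalue of $F(t)-\Sigma$ vanishes when $\cot(t\omega_i)=\tan\theta_i$, so
$$\tau=\frac1{\sigma^2}\min_i\Big(\frac\pi2-\theta_i\Big)\sin\theta_i\cos\theta_i.\tag{18}$$
Thus the linear threshold is a sum over all the angles, while the nonlinear exponent is set by a single one.

As an example, consider sample-and-hold reconstruction in $\mathbb R^{2m}$. Every second entry is sampled, and the output is constant on consecutive pairs. All principal angles equal $\pi/4$.

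If the signal is itself constant on pairs, the minimax reconstruction of [1] has uniform gain $(2m\sigma^2)^2/(L^2+2m\sigma^2)$ for every $L$. If only $\|x\|\le L$ is known, then by (17) linear domination is impossible exactly when
$$\frac{L^2}{2m\sigma^2}\ge2(1+\sqrt2).$$
This corresponds to a maximal signal-to-noise ratio per entry of about 6.8 dB. By (12) and (18), for Gaussian noise and fixed $m$ and $\sigma$,
$$\Gamma(L)=\exp\Big(-\frac{\pi L^2}{16\sigma^2}+O(\log L)\Big).$$

## VI. CONCLUSION

We have determined how far the consistent reconstruction can be improved, by methods with output in $\mathcal W$, when the signal is not confined to $\mathcal W$. If the sampling and reconstruction spaces share a nonzero vector, a uniform improvement of order $L^{-2}$ remains. Otherwise, linear improvement ends at the radius (7), and in Gaussian noise all dominating methods obey the envelope $e^{-d_L}$ up to a polynomial factor. The reconstruction (16) matches this envelope to the same accuracy.

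Theorem 1 is exact for every dimension and radius. Theorem 2 is informative for a fixed system and large $L$. We have not optimized its polynomial factors, and it does not address dimensions that grow with $L$.

## APPENDIX A
## PROOF OF LEMMA 1

Since $F^{-1}=\Omega^{-1}\tan(t\Omega)$, the function $Q=(I-F^{-1}\Sigma)^{-1}F^{-1}$ is smooth on $[0,\tau)$. For $t>0$ we have $Q'=Q(\Omega^2+F^2)Q$ and $FQ=I+\Sigma Q$. Therefore, on $[0,\tau)$,
$$v^TQ'v=|v+\Sigma Qv|^2+|\Omega Qv|^2=q(v,v+\Sigma Qv).\tag{19}$$
In particular, $Q'(0)=I$. Also $0\prec F(t)-\Sigma\preceq I/t$, so $Q(t)\succeq tI$. It follows that $d_{R,T}(v)=0$ for $|v|\ge R$ and $d_{R,T}(v)>0$ for $|v|<R$.

The function $d_{R,T}$ is a maximum over a compact family of quadratics. It is therefore locally Lipschitz and differentiable almost everywhere. Let $|v|<R$ be a point of differentiability, and let $t$ be a maximizer at $v$.

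Since $t>0$, the derivative of the objective in $t$ is nonnegative there, so $v^TQ'(t)v\le R^2$. The quadratic indexed by $t$ touches $d_{R,T}$ from below at $v$, so $\nabla d_{R,T}(v)=-Q(t)v$. Now (19) proves part 2. It also gives $|\Omega\nabla d_{R,T}|\le R$ almost everywhere, which proves part 1 for $d_{R,T}$. Letting $T\uparrow\tau$ proves it for $d_R$.

In part 3, only the first inequality is not immediate from (11). Choose $c_0\ge1/\tau$ such that $Q(t)\preceq(t+c_0t^2)I$ on $[0,\tau/2]$. For $|v|\le R$, take $t=(R^2-|v|^2)/(2c_0R^2)$. Then
$$2d_R(v)\ge t(R^2-|v|^2)-c_0t^2R^2=\frac{(R^2-|v|^2)^2}{4c_0R^2}\ge\frac{(R-|v|)^2}{4c_0}.\qquad∎$$

## APPENDIX B
## PROOF OF THEOREM 2, PART 1

Assume that $g\ge0$ on $\mathcal U$. For $(v,w)\in\mathcal E$ we have $|v-w|\lesssim L$, and hence $E|z-w|^2\lesssim L^2$. Since $E|\delta(z)-w|^2\le E|z-w|^2$, it follows that
$$g\lesssim L^2,\qquad|\mu(v)|^2\le s(v)\lesssim L^2.\tag{20}$$
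Taking $w=v$ shows that the second bound holds for all $|v|\le L$.

*Step 1: a weighted bound on $\mu$.* Put $R=\sqrt{L^2-1}$, fix $T\in(0,\tau)$, and write $d=d_{R,T}$. None of the constants below depends on $T$.

We have $L-R\ge1/(2L)$. By Lemma 1 and the triangle inequality for $\sqrt q$, there is a constant $c_1>0$ such that, for almost every $|v|<R$,
$$(v,\ v-\Sigma\nabla d(v)-a)\in\mathcal E\qquad\text{whenever }|a|\le c_1/L.$$
Apply (9) at this pair, choosing $a$ so that $a^T\mu=c_1|\mu|/L$. Since $g\ge0$ and $s\ge0$,
$$\frac{c_1}L|\mu|+(\nabla d)^T\Sigma\mu+\operatorname{div}(\Sigma\mu)\le0.$$
Multiplying by $e^d$ gives
$$\frac{c_1}L\,e^d|\mu|\le-\operatorname{div}(e^d\Sigma\mu).$$
The field $e^d\Sigma\mu$ is Lipschitz on the ball $|v|\le R$, and $d=0$ on its boundary. The divergence theorem and (20) yield
$$\int_{|v|<R}e^{d}|\mu|\,dv\lesssim L^{m+1}.\tag{21}$$

*Step 2: a pointwise bound.* Fix $(v_0,w_0)\in\mathcal E$. If $|v_0|\ge R-1/L$, then $d(v_0)\lesssim1$ by Lemma 1, and (20) gives $g\lesssim L^2e^{-d(v_0)}$.

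Otherwise, let $\mathcal I$ be the cube centered at $v_0$ with half-side $1/(L\sqrt m)$. It lies in the ball $|v|<R$, and $|d-d(v_0)|\lesssim1$ on it. By (21), the mean of $|\mu|$ over $\mathcal I$ is $\lesssim L^{2m+1}e^{-d(v_0)}$.

By (8), (20) and the Cauchy–Schwarz inequality, $|\mu(v_0+u)|\lesssim L$ for complex $|u|\le1$. Cauchy's estimate on complex lines shows that the homogeneous Taylor term of degree $j$ is $\lesssim L|u|^j$, uniformly in $j$. Let $P$ be the Taylor polynomial of $\mu$ at $v_0$ of degree $J=\lceil\tau L^2\rceil$. On $\mathcal I$ we have $|v-v_0|\le1/2$, and so
$$|\mu-P|\lesssim L\,2^{-J}\le Le^{-\tau L^2/2}\le Le^{-d(v_0)}.$$
Hence the mean of $|P|$ over $\mathcal I$ is also $\lesssim L^{2m+1}e^{-d(v_0)}$.

We use two standard facts about a polynomial of degree at most $J$ on $[-1,1]^m$.

- Its supremum norm is at most $(J+1)^{2m}$ times its mean absolute value. Indeed, in each coordinate the Legendre reproducing kernel for the uniform probability measure is bounded by $\sum_{j\le J}(2j+1)=(J+1)^2$.
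- Each of its first partial derivatives is bounded by $J^2$ times its supremum norm, by Markov's inequality.

Rescale $\mathcal I$ and apply these facts to the components of $P$. Since $1\le J\lesssim L^2$,
$$|\mu(v_0)|+\|\nabla\mu(v_0)\|=|P(v_0)|+\|\nabla P(v_0)\|\lesssim L^{6m+6}e^{-d(v_0)}.$$
Inserting this into (9) gives $g\lesssim L^{6m+7}e^{-d(v_0)}$ at $(v_0,w_0)$.

This bound now holds in both cases. Let $T\uparrow\tau$ and use $d_R\ge d_L-\tau/2$. Since $L\ge2$, all constants can be absorbed into $L^\kappa$. ∎

## APPENDIX C
## PROOF OF THEOREM 2, PART 2

### A. Proof of Lemma 3

The case $k=0$ is immediate, so let $\lambda=\sqrt k>0$. By (14), both $\chi$ and $\chi'$ are positive on $(0,\lambda]$. Up to the first positive zero of $\chi'$, the function $b=2\omega\chi'/\chi$ satisfies
$$2\omega b'+b^2=\lambda^2-u^2,\qquad b(0)=0.\tag{22}$$
It follows that $0\le b\le\lambda$ there.

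For $u\ge\lambda$, (22) gives $2\omega b'\le-2\lambda(u-\lambda)$. Hence $b(u)\le\lambda-\lambda(u-\lambda)^2/(2\omega)$. This shows that $u_*$ exists and that
$$\lambda<u_*\le\lambda+\sqrt{2\omega}.$$
The function $\omega r'/r$ is the odd extension of $b$, continued by zero for $|u|\ge u_*$. It is therefore Lipschitz. The asserted differential inequality follows from (22) when $|u|<u_*$. When $|u|>u_*$, its left side is zero and its right side is negative.

For the lower bound on $r$, work first on $[0,\lambda]$. Put
$$V(u)=\lambda^2+1-u^2,\qquad Y=4\omega^2\chi'^2+V\chi^2.$$
Using (14) and $V'\le0$, we find
$$Y'\le4V\chi\chi'\le\frac{\sqrt V}{\omega}\,Y.$$
Moreover, $Y=(b^2+V)\chi^2\le(2k+1)\chi^2$. Integrating and applying (15), we obtain for $0\le u\le\lambda$
$$\chi(\lambda)^2\le Y(\lambda)\le(2k+1)\,\chi(u)^2\,e^{(\alpha(k,u)+\pi/4)/\omega}.$$
On $[\lambda,u_*]$ the function $\chi$ is increasing and concave, so on this interval
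$$\chi(\lambda)\le\chi(u)\le\chi(u_*)\le\chi(\lambda)\big(1+\lambda/\sqrt{2\omega}\big).$$
The last two displays give the stated bound on $r$. ∎

### B. A Variational Bound

The next lemma connects the product weights with the exponent (11).

**Lemma 4:** For every $v\in\mathbb R^m$ and $R>0$, there are $z^0,\zeta\in\mathbb R^m$ with $|\zeta|=R$ such that
$$\frac12(z^0-v)^T\Sigma^{-1}(z^0-v)+\sum_i\frac{\alpha(\zeta_i^2,z^0_i)}{\omega_i}\le d_R(v).\tag{23}$$

*Proof:* If $|v|\ge R$, take $z^0=v$ and $\zeta=Rv/|v|$. The left side is then zero.

Next let $|v|<R$, and suppose that $v$ is outside the range of the singular matrix $F(\tau)-\Sigma$. Then $|Q(t)v|\to\infty$ as $t\uparrow\tau$. Otherwise, a limit point $p$ would satisfy $(F(\tau)-\Sigma)p=v$.

By (19), the continuous function $v^TQ'(t)v$ starts at $|v|^2$ and tends to infinity. Choose $t\in(0,\tau)$ at which it equals $R^2$, and set
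$$p=Q(t)v,\qquad z^0=v+\Sigma p=F(t)p,\qquad\zeta_i=\frac{\omega_ip_i}{\sin(t\omega_i)}.$$
Then $z_i^0=\zeta_i\cos(t\omega_i)$ and $\omega_ip_i=\zeta_i\sin(t\omega_i)$. By (19), $|\zeta|^2=|z^0|^2+|\Omega p|^2=R^2$. Since $0<t\omega_i<\pi/2$,
$$\alpha(\zeta_i^2,z_i^0)=\zeta_i^2\int_0^{t\omega_i}\sin^2\varphi\,d\varphi=\frac{\omega_i}2\big(t\zeta_i^2-p_iz_i^0\big).$$
The left side of (23) therefore equals
$$\tfrac12\big(p^T\Sigma p+tR^2-p^Tz^0\big)=\tfrac12\big(tR^2-v^TQ(t)v\big)\le d_R(v).$$

The remaining vectors $v$ are limits of those just treated. Along such a sequence, (23) keeps $z^0$ bounded, and $\zeta$ lies on a sphere. We pass to a convergent subsequence and use the continuity of $\alpha$ and $d_R$. ∎

### C. Completion of the Proof

Fix $k\in\mathcal K$ and apply Lemma 2 with $\rho=\rho_k$. Here $\omega_ip_i=b_i(z_i)$, where $b_i$ is the function of Lemma 3 for $(\omega_i,k_i)$. Thus, almost everywhere,
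$$\begin{aligned}
D(z)&=|z|^2-L^2+\sum_i(b_i^2+2\omega_ib_i')\\
&\ge\sum_ik_i-L^2+\sum_i\big(z_i^2-(\sqrt{k_i}+\sqrt{2\omega_i})^2\big)_+\\
&\ge1+(|z|^2-c_2L^2)_+
\end{aligned}$$
for a constant $c_2$. Since $|K\Sigma p|^2=|\Omega p|^2\le\sum_ik_i$, we also have
$$|h(z)|^2\le2|z|^2+2\|K\|^2\sum_ik_i\le c_3L^2D(z).$$
The constants $c_2$ and $c_3$ depend only on $\Sigma$ and $K$.

Take $c=1/(2c_3)$ in (16). By (13), the reconstruction built from $\rho_k$ has gain at least $(\eta/2)E\rho_k(v+\xi)$. The reconstruction $\hat x_\star$ is the average of these reconstructions over $\mathcal K$, and $|\mathcal K|\lesssim L^{2m}$. Convexity of the squared error gives
$$g(\hat x_\star,x)\gtrsim L^{-2m-2}\max_{k\in\mathcal K}E\rho_k(v+\xi).\tag{24}$$

Given $v$, apply Lemma 4 with $R^2=L^2+1$, and put $k_i=\lceil\zeta_i^2\rceil$. Then $k\in\mathcal K$. Lemma 3 and (15) imply
$$\rho_k(z^0)\gtrsim L^{-4m}\exp\Big(-\sum_i\alpha(\zeta_i^2,z_i^0)/\omega_i\Big).$$
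By (23), $|z^0-v|\lesssim L$. We also have $|\nabla\log\rho_k|\lesssim L$. Hence, on the ball of radius $1/L$ about $z^0$, both $\rho_k$ and the density of $v+\xi$ stay within constant factors of their values at $z^0$. Integrating over this ball and using (23), we find
$$E\rho_k(v+\xi)\gtrsim L^{-5m}e^{-d_R(v)}\gtrsim L^{-5m}e^{-d_L(v)}.$$
Together with (24), this gives $g(\hat x_\star,x)\gtrsim L^{-7m-2}e^{-d_L(v)}$ for every $x\in\mathcal U$. Absorbing the constant into $L^{-\kappa}$ completes the proof. ∎
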